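# A Half-Life Law for Isolated Elementary Trapping Sets of Regular LDPC Codes under Non-Saturating Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how quickly the failure probability of a trapping set (TS) decays under sum-product decoding without message saturation. We consider $(d_v,d_c)$-regular low-density parity-check (LDPC) codes with $3\le d_v<d_c$ on the Gaussian channel, at any fixed signal-to-noise ratio above the decoding threshold. The $(a,b)$ TS is fixed, elementary, connected and isolated, contains a cycle, and is not a codeword. The Tanner graph must satisfy a sparsity condition and a spectral condition, as a random graph with the TS planted in it does.

Let $d=d_v-1$, let $n$ be the block length, and let the iteration count $l$ grow with $d^l=o(n)$. We prove that the standard error indicator of the TS has the wrong sign with probability $\exp(-(\kappa+o(1))d^l)$, and we give a variational formula for $\kappa$. If the TS has spectral radius $r$, then $\kappa$ lies between constant multiples of $d^{-\tau}$ and $b\,d^{-\tau}$, where $\tau=\ln 2/\ln(d/r)$. Bit errors on the TS also have probability $\exp(-\Theta(d^l))$. For $r>\sqrt d$, the linear state-space model therefore predicts the wrong order of growth for the exponent.

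**Index Terms**—LDPC code, sum-product algorithm (SPA), density evolution, error floor, trapping set, large deviations.

## I. Introduction

The error rate of an iteratively decoded LDPC code [1] falls steeply just above the decoding threshold and often flattens at higher signal-to-noise ratio (SNR). MacKay and Postol [2] and Richardson [3] traced this *error floor* to small subgraphs of the Tanner graph, now called trapping sets (TSs). An $(a,b)$ TS has $a$ variable nodes and $b$ odd-degree check nodes.

For the additive white Gaussian noise (AWGN) channel, Sun [4] modeled an elementary TS as a linear system driven by density evolution (DE). Wrong log-likelihood ratios (LLRs) inside the TS grow like $r^l$, where $r$ is the spectral radius of the system. Correct LLRs outside grow like $d^l$, where $d=d_v-1>r$. Sun concluded that a decoder with unbounded messages eventually corrects the TS. Schlegel and Zhang [5] and Butler and Siegel [6] refined the model into an accurate predictor for saturating decoders. Brevik and O'Sullivan [7] analyzed the SPA exactly on graphs whose checks have degree two.

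Butler and Siegel returned to the non-saturating decoder in [8]. They found that DE tracks the mean LLR of a finite code but soon fails to track the variance, on which the predicted floor depends. They left open whether DE can predict this floor on a graph with cycles.

On a cycle-free neighborhood, the error probability is known to decay doubly exponentially in $l$; see Lentmaier *et al.* [9] and, for a lower bound, Hsu and Anastasopoulos [10]. Such results require the computation tree to fit inside the graph. Burshtein and Miller [11] and Korada and Urbanke [12] pass that depth by expansion arguments, which for soft decoders use bounded messages and larger degrees. None of these results gives the failure exponent of a TS under the non-saturating SPA.

Here we find that exponent for an isolated elementary TS in a regular code that is locally sparse and has a spectral gap (Assumptions 1–4). When $l\to\infty$ with $d^l=o(n)$, the error indicator $\beta^{(l)}$ of [6], [8] satisfies
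$$
\Pr(\beta^{(l)}\le0)=e^{-(\kappa+o(1))d^l},\qquad c\,d^{-\tau}\le\kappa\le C\,b\,d^{-\tau},\qquad \tau=\frac{\ln2}{\ln(d/r)},
$$
where $c,C>0$ depend only on the degrees and the SNR. Thus $r$ does not affect the base $d$. For bounded $b$, the TS delays decoding by $\tau+O(1)$ iterations, and $\tau$ is the half-life of a random walk inside the TS. We also bound the error probability of each bit of the TS.

The main step shows that the messages entering the TS have the same large deviations as independent DE messages, jointly over several iterations. This remains true long after their computation trees have outgrown the graph. We use Wiberg's deviations [13], which also underlie the local analyses in [14], [15], and the subadditive method of large deviations [16].

## II. Preliminaries

**Assumption 1.** The code is binary, and its parity-check matrix $\mathbf H$ has a simple $(d_v,d_c)$-regular Tanner graph with $n$ variable nodes and $3\le d_v<d_c$. We write $d=d_v-1$ and $q=d_c-1$.

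**Assumption 2.** Signaling is antipodal over the AWGN channel, at a fixed SNR for which the DE error probability tends to zero.

By symmetry we send the all-zero codeword. The channel LLRs $\lambda_v$ are then independent Gaussians with mean $m_\lambda=4RE_b/N_0$ and variance $2m_\lambda$, where $R$ is the code rate. If $f$ is an $L$-Lipschitz function of them in the Euclidean norm, then [17, Th. 5.6]
$$
\Pr(f-\mathbb Ef\ge x)\le e^{-x^2/(4m_\lambda L^2)}\qquad(x\ge0).\tag{1}
$$

The decoder has no saturation and no early termination. It starts from $X^{(0)}_{vc}=\lambda_v$, and iteration $l\ge0$ computes
$$
Y^{(l)}_{vc}=\boxplus\big(X^{(l)}_{v'c}:v'\ne v\big),\qquad
X^{(l+1)}_{vc}=\lambda_v+\sum_{c'\ne c}Y^{(l)}_{vc'},\qquad
\Lambda^{(l)}_v=\lambda_v+\sum_cY^{(l)}_{vc},
$$
where $\boxplus(x)=2\tanh^{-1}\prod_i\tanh(x_i/2)$. Bit $v$ is decided by the sign of $\Lambda_v^{(l)}$.

Let $\operatorname{ms}(x)=(\prod_i\operatorname{sgn}x_i)\min_i|x_i|$ be the min-sum rule. For $q$ inputs,
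$$
\operatorname{ms}(x)\ge\min_ix_i,\qquad|\boxplus(x)|\le\min_i|x_i|,\qquad|\boxplus(x)-\operatorname{ms}(x)|\le\ln q.\tag{2}
$$
The last bound follows from $e^{-\boxplus(x)}\le\sum_ie^{-x_i}$. This holds because $e^{-\boxplus(x)}$ is the ratio of the sums of $\prod_{i\in J}e^{-x_i}$ over odd and over even sets $J$.

Both rules are 1-Lipschitz in the maximum norm, which we denote by $\|\cdot\|$. Indeed, $\operatorname{ms}$ is continuous and piecewise equal to some $\pm x_i$. The rule $\boxplus$ is associative, and for two inputs its absolute partial derivatives sum to $(\sinh|x_1|+\sinh|x_2|)/(\cosh x_1+\cosh x_2)\le1$.

The *computation tree* of an edge $(v,c)$ has a copy of $v$ as its root, followed by the $d$ checks of $v$ other than $c$, their other variable nodes, and so on indefinitely. By a *node* of this tree we mean a variable node. A *step* goes through one check to another variable node, and generation $j$ lies $j$ steps below the root. Node $u$ is a copy of the variable $\pi(u)$. Under the *graph law* its channel value is $\lambda_{\pi(u)}$, and the tree reproduces the decoder's messages. Under the *DE law* all nodes have independent channel values.

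A *deviation* of depth $h$ contains the root and, for each of its nodes in generations below $h$, exactly one child through each of that node's $d$ child checks. It has $d^j$ nodes in generation $j\le h$. Each root has at most $q^{2d^h}$ deviations of depth $h$.

A TS $S$ is *elementary* if every check in its induced subgraph has degree one or two. Let $F$ be the set of edges that join these checks to variables outside $S$. The computation trees of these edges form the *forest* of $F$.

**Assumption 3.** The set $S$ is a fixed connected elementary $(a,b)$ TS that contains a cycle and has $b\ge1$. It lies in a sequence of graphs with $n\to\infty$ and is *isolated*: $\pi$ is injective on generations $0,\dots,g$ of the forest of $F$, where $g\to\infty$ arbitrarily slowly.

**Assumption 4.** There is an integer $C_0\ge2$ such that every graph in the sequence has the following properties.

(a) Every subgraph with $m\le n/C_0$ vertices has at most $m+C_0+C_0m/\ln(n/m)$ edges.

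(b) The second largest singular value of $\mathbf H$ satisfies $\sigma_2^2\le(1+\sqrt d)(q+\sqrt d)$.

**Lemma 1.** *Any TS of the type in Assumption 3 can be planted in a uniformly random $(d_v,d_c)$-regular graph, by rewiring a bounded number of edges, so that Assumptions 3 and 4 hold with probability tending to one.*

*Proof:* In the configuration model, the expected number of $m$-vertex sets spanning at least $m+j$ edges is at most
$$
(2en/m)^m\,2^{d_vm}\,(d_cm/d_vn)^{m+j}\le C^m(Cm/n)^j.
$$
Take $j=\lfloor C_0m/\ln(n/m)\rfloor+1$. For large $C_0$ and $m\le n/C_0$, the bound is at most $2^{-m}(m/n)^{1/4}$, whose sum over $m$ tends to zero. The model is simple with probability bounded away from zero, so (a) holds before planting. It survives a bounded rewiring after $C_0$ is enlarged.

Let the *core* consist of $S$ and its degree-two checks. Fix a large $\rho$, and identify the core's vertices with vertices of the random graph whose radius-$(\rho+1)$ balls are disjoint trees. For each core edge $(v,c)$, delete old edges $(v,c')$ and $(v',c)$, and insert $(v,c)$ and $(v',c')$. The radius-$\rho$ balls now form some trees and one copy of the core with trees attached. This gives isolation to depth $\lfloor\rho/2\rfloor-2$.

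The adjacency matrix of each of these components has norm at most $\sigma_*=\sqrt d+\sqrt q$. For trees this is standard. For the remaining component, give weight $1$ to $S$ and weight $\varphi=2\sqrt q/(\sqrt{dq}+1)\ge d^{-1/2}$ to the core checks. Moving outward, multiply the weight by $d^{-1/2}$ on entering a check and by $q^{-1/2}$ on entering a variable. The neighbors of any vertex then have total weight at most $\sigma_*$ times its own, which bounds the norm. On $S$ this uses $(d+1)\varphi\le\sigma_*$, which is equivalent to $(d+1)\sqrt q\le(q+1)\sqrt d$.

Before planting, $\sigma_2\le\sigma_*+o(1)$ with probability tending to one [18, Th. 4]. Let $x$ be a unit vector orthogonal to the top adjacency eigenvector, which planting does not change. For some $1\le j<\rho$, the edges between distances $j$ and $j+1$ in the original balls contribute $O(1/\rho)$ to the adjacency quadratic form of $x$. Split $x$ there. The inner part is controlled by the preceding paragraph. The outer part meets no rewired edge, and its projection on the top eigenvector is $o(1)$.

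Hence $\sigma_2\le\sigma_*+O(1/\rho)+o(1)$ after planting. Since $\sigma_*^2<(1+\sqrt d)(q+\sqrt d)$, letting $\rho\to\infty$ slowly completes the proof. ∎

## III. Large Deviations of DE without Saturation

In this section we consider one tree under the DE law, with root message $X^{(t)}$.

**Lemma 2.** *There is $w>0$ such that $X^{(t)}/d^t\to w$ in $L^1$. For $x\ge0$,*
$$
\Pr\big(|X^{(t)}-\mathbb EX^{(t)}|\ge xd^t\big)\le2e^{-x^2d^t/(8m_\lambda)}.\tag{3}
$$
*For each $\delta>0$ there is $c>0$ such that $\Pr(|X^{(t)}|\ge(w+\delta)d^t)\le e^{-cd^{2t}}$ for large $t$.*

*Proof:* Let $V_t=|X^{(t)}|/d^t$, and let $V_t'$ be an independent copy. By (2),
$$
\mathbb EV_{t+1}\le\mathbb EV_t-\tfrac12\mathbb E|V_t-V_t'|+d^{-t-1}\mathbb E|\lambda|.
$$
So $\mathbb EV_t$ has a limit $w$ and $\mathbb E|V_t-V_t'|\to0$. Thus $V_t\to w$ in $L^1$.

The Bhattacharyya parameter $B_t=\mathbb Ee^{-X^{(t)}/2}$ tends to zero by Assumption 2. It satisfies $B_{t+1}\le(qB_t)^d$, because $e^{-\boxplus(x)/2}\le\sum_ie^{-x_i/2}$. As in [9], it follows that $B_t\le e^{-cd^t}$ for large $t$. Hence $\Pr(X^{(t)}<0)\to0$, and Jensen's inequality gives $w>0$.

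Suppose the channel values are changed. At each check, follow the child whose message changes most. This shows that $X^{(t)}$ changes by at most the sum of the absolute changes over one deviation of depth $t$. That deviation has at most $2d^t$ nodes, so (1) gives (3).

Finally, bound each minimum in (2) by an average. With $h=t-t_0$,
$$
|X^{(t)}|\le q^{-h}\sum_{\operatorname{gen}u=h}|X_u^{(t_0)}|+\sum_{j<h}q^{-j}\sum_{\operatorname{gen}u=j}|\lambda_u|.
$$
For a large fixed $t_0$, the right side has mean at most $(w+\delta/2)d^t$. Its squared Lipschitz constant is at most $2d^{t_0}+\sum_j(d/q)^j$, which is bounded in $t$. Apply (1). ∎

A TS remembers its past inputs, so we must follow several iterations at once. Fix $k\ge0$. For a node $u$ in generation $j$, define
$$
Z_{u,i}=X_u^{(l-j-i)}/d^{\,l-j-i},\qquad0\le i\le k.
$$
We call $i$ the *lag*. By (2),
$$
Z_{u,i}=\frac1d\sum_{c}\operatorname{ms}\big(Z_{u',i}:u'\text{ a child of }u\text{ through }c\big)+\epsilon_{u,i},\qquad
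|\epsilon_{u,i}|\le\frac{|\lambda_u|+d\ln q}{d^{\,l-j-i}}.\tag{4}
$$
Write $Z^{(l)}\in\mathbb R^{k+1}$ for the vector at the root.

A sequence of random vectors satisfies the *large deviation principle* (LDP) with rate $I$ if $d^{-l}\ln\Pr(\cdot\in A)$ has upper limit at most $-\inf_AI$ for closed $A$, and lower limit at least $-\inf_AI$ for open $A$.

**Lemma 3.** *The vectors $Z^{(l)}$ satisfy the LDP with a convex, lower semicontinuous rate $I_k$ that has the following properties.*

*(a) $I_k(w\mathbf 1)=0$, and $I_k=\infty$ outside the cube $[-w,w]^{k+1}$.*

*(b) $I_k(z)\ge(w-z_i)^2/(8m_\lambda d^i)$ for each $i$.*

*(c) For $0\le j\le k$, some $z$ with $z_j=\dots=z_k=-w$ has $I_k(z)\le4m_\lambda d^{-j}$.*

*(d) $I_k(x,0,\dots,0)\le C_1$ for $|x|\le w/8$, where $C_1$ does not depend on $k$.*

*Proof:* Put $p_l(z,\delta)=\Pr(\|Z^{(l)}-z\|<\delta)$. Take $z,z'$ in the cube, a large $t_0$, and a deviation of depth $h=l-t_0$. Assign the target $z$ to half of its leaves, rounded down, and $z'$ to the others. Require that

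- each leaf vector is within $\delta$ of its target;
- each child of an internal node that is not in the deviation has its vector within $\delta$ of $w\mathbf 1$;
- each internal node has $|\lambda_u|\le1$.

These events are independent. By Lemma 2, the last two groups together have probability at least $e^{-Cd^h}$, with $C$ independent of $t_0$.

If the vectors equaled these values exactly and (4) had no error term, every check would pass on the value of its deviation child. The root would then equal the average of the targets. By the Lipschitz property, the true root is within $\delta+O(d^{k-t_0})$ of this average. Therefore
$$
\liminf_l\frac{\ln p_l(\frac{z+z'}2,2\delta)}{d^l}\ge\frac{\frac12\ln p_{t_0}(z,\delta)+\frac12\ln p_{t_0}(z',\delta)-C}{d^{t_0}}.\tag{5}
$$

Take $z=z'$ and let $t_0\to\infty$. We find that the upper and lower limits of $-d^{-l}\ln p_l(z,\delta)$ have a common limit $I_k(z)$ as $\delta\to0$. Outside the cube both limits are infinite by Lemma 2, which also gives exponential tightness. Equality of these local rates and exponential tightness imply the LDP [16, Th. 4.1.11 and Lemma 1.2.18]. Inequality (5) gives midpoint convexity, and hence convexity. Properties (a) and (b) follow from Lemma 2.

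Negating the channel values on a deviation of depth $l$ negates $Z^{(l)}$. The likelihood ratio of this change has second moment at most $e^{4m_\lambda d^l}$. The Cauchy–Schwarz inequality therefore gives
$$
I_k(-z)\le2I_k(z)+4m_\lambda.\tag{6}
$$
The coordinates $j,\dots,k$ of $Z^{(l)}$ form the vector for iteration $l-j$, so their rate is $d^{-j}I_{k-j}$. By the contraction principle, this equals the minimum of $I_k$ over the other coordinates. Now (6) at $w\mathbf 1$ proves (c).

For (d), fix $t_0$ with $\mathbb E|X^{(t_0-1)}|+\mathbb E|\lambda|+1<\frac34wd^{t_0}$, and fix a deviation of depth $l-t_0$. Condition on $|\lambda_u|\le d^{-t_0}$ at all generation-$l$ descendants of its leaves. This event has probability at least $e^{-Cd^l}$, with $C$ independent of $k$, and it is independent of lags $1,\dots,k$.

On this event each leaf has $|X^{(t_0)}|\le|X^{(t_0-1)}|+1$. By (2) and the law of large numbers, $|X^{(l)}|\le\frac34wd^l$ with conditional probability tending to one. The LDP and compactness give a point $(z_0,w,\dots,w)$ with $z_0\le3w/4$ and rate at most $C$. By convexity we may take $z_0=3w/4$. Its average with $-w\mathbf 1$ is $(-w/8,0,\dots,0)$, and (6) and convexity finish the proof. ∎

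## IV. Analysis in the Presence of Cycles

From now on Assumptions 1–4 hold, $l\to\infty$, and $N=d^l=o(n)$. The forest of $F$ may repeat each variable many times. We show that a bounded union of deviations has few repetitions, and that some such union nearly determines the root messages.

**Lemma 4.** *There are $c_0,C_2>0$ with the following property. If $A$ has at most $m$ vertices and $1\le L\le c_0\ln(n/m)$, then the non-backtracking walks with at most $L$ edges and both ends in $A$ cover at most $C_2Lm$ vertices.*

*Proof:* Start with $A$ and no edges, and add such walks one at a time, each covering a new vertex. Every new vertex meets at least two new edges, and some new edge meets an old vertex. So each addition increases the number of edges minus the number of vertices by at least one.

After $2m+C_0$ additions, this difference would be at least $m+C_0$, on $m'\le C_2Lm$ vertices, where $C_2=C_0+3$. For small $c_0$, the hypothesis gives $n/m'\ge\sqrt{n/m}\ge C_0$ and
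$$
C_0m'/\ln(n/m')\le2C_0C_2c_0m<m.
$$
This contradicts Assumption 4(a), so the process stops earlier. ∎

Fix $t_0>k$, and put $h=l-t_0$ and $\rho=2t_0$. Deviations now have depth $h$. The *cone* of a generation-$h$ node consists of that node and its descendants through generation $l$.

Let $W$ be a union of deviations in the forest. A node $u\in W$ in generation $j\ge\rho$ *collides* if there are a generation-$j$ node $u'\in W$, possibly $u$ itself, and a forest node $y\ne u'$ within $\rho$ steps of $u$, such that $\pi(y)=\pi(u')$. A node is *clean* if neither it nor any ancestor collides. Let $W_j$ be the set of colliding generation-$j$ nodes whose parents are clean.

**Lemma 5.** *Fix $M$. For large $n$, every union $W$ of at most $M$ deviations has the following properties.*

*(a) The map $\pi$ is injective on the clean nodes of each generation, and at most $d_vq$-to-one on $W_j$.*

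*(b) The cone of a clean leaf maps injectively, and its image is disjoint from the image of the cone of every other leaf of $W$.*

*(c) Uniformly in $W$, $\sum_j(|W_j|d^{-j})^{1/2}=o(1)$. In particular, only $o(d^h)$ leaves of $W$ are not clean.*

*Proof:* We may assume $g\ge2\rho$. Part (a) follows from isolation in generations below $\rho$, and from the definition afterward. For its second claim, note that $d_vq$ one-step walks end at any variable.

For (b), suppose that distinct nodes $y_1$ in the cone of $u$ and $y_2$ in the cone of $u'$ have the same image. Take the image of the path from $y_2$ to $u'$ and lift it to a path starting at $y_1$. Its endpoint $y$ is within $2t_0$ steps of $u$ and has $\pi(y)=\pi(u')$. Lifts are unique, so $y\neq u'$. Thus $u$ collides.

For (c), isolation gives $W_j=\emptyset$ for $j\le g-\rho$. Let $u\in W_j$ collide through $u'$ and $y$, and let $p,p'$ be the parents of $u,u'$. Lift the image of the step from $u'$ to $p'$ to a step from $y$ to a node $y'$. Then $\pi(y')=\pi(p')$ and $y'\ne p'$.

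Since $p$ is clean, the path from $p$ to $y'$ has at least $2\rho+2$ edges. The walk $p\to u\to y\to y'$ has at most $2\rho+4$ edges. It therefore contains at most one backtrack, at $u$ or at $y$, and deleting this backtrack preserves its first and last edges.

Project the resulting path to the graph, and extend it by $s-1$ steps along the images of the ancestors of both $p$ and $p'$. For $1\le s\le j$, this gives a non-backtracking walk through $\pi(p)$ with at most $4s+2\rho$ edges. Its ends lie in the image of generation $j-s$ of $W$, which has at most $Md^{j-s}$ nodes. Choose
$$
s=s_j=\min\big\{j,\lfloor(c_0/8)\ln(n/d^j)\rfloor\big\}.
$$
Lemma 4 applies for large $n$. The clean parents have distinct images and $dq$ children each, so
$$
|W_j|d^{-j}\le CM(s_j+\rho)d^{-s_j}.
$$
Here $j>g-\rho\to\infty$ and $n/d^j\ge n/N\to\infty$. The sum of the square roots is thus bounded by two tails of convergent series, and it tends to zero. Finally, each node of $W_j$ has at most $Md^{h-j}$ leaves of $W$ below it. ∎

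Colliding nodes are few, but their LLRs are unbounded. To control them, define
$$
U_u=\sum_{i=0}^{l-\operatorname{gen}u}q^{-i}\sum_{y\text{ is }i\text{ steps below }u}|\lambda_y|.
$$
Bounding minima by averages gives $|X_u^{(t)}|\le U_u$ for $t\le l-\operatorname{gen}u$.

**Lemma 6.** *Let $B$ be a set of generation-$j$ nodes on which $\pi$ is at most $d_vq$-to-one, and let $\omega=|B|d^{-j}\le1$. Under either law, $\sum_{u\in B}U_u$ is a linear combination of the absolute values of independent channel LLRs. Its coefficient vector $\alpha\ge0$ satisfies $\|\alpha\|_1\le2\omega N$ and $\|\alpha\|_2\le C\sqrt{\omega N}$.*

*Proof:* We have $\|\alpha\|_1=|B|\sum_{i\le l-j}d^i$. Under the DE law, $\|\alpha\|_2^2\le|B|\sum_i(d/q)^i$, which suffices.

For the graph law, let $\mathbf A_i$ count the non-backtracking $i$-step walks between variables. Then $\mathbf A_1=\mathbf H^{\mathsf T}\mathbf H-d_v\mathbf I$ and $\mathbf A_2=\mathbf A_1^2-(q-1)\mathbf A_1-d_vq\mathbf I$, and for $i\ge2$,
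$$
\mathbf A_{i+1}=(\mathbf A_1-(q-1)\mathbf I)\mathbf A_i-dq\,\mathbf A_{i-1}.
$$
On an eigenvector of $\mathbf H^{\mathsf T}\mathbf H$ with eigenvalue $\sigma^2$, this recurrence has characteristic polynomial $\zeta^2-(\sigma^2-d-q)\zeta+dq$.

On the complement of the constant vector, Assumption 4(b) gives $-(d+q)\le\sigma^2-d-q\le\sqrt d\,(q+1)$. So one root has modulus at most $q\sqrt d$, and the other has modulus at most $\sqrt{dq}$. Hence $\mathbf A_i$ has norm at most $C(q\sqrt d)^i$ there. On the constant vector its eigenvalue is at most $2(dq)^i$.

Let $x_v$ count the copies of $v$ in $B$. Entrywise, $\alpha\le\sum_{i\le l-j}q^{-i}\mathbf A_ix$. Therefore
$$
\|\alpha\|_2\le C|B|d^{l-j}/\sqrt n+C\sqrt{|B|d^{l-j}}\le C'\sqrt{\omega N}.\qquad∎
$$

Let $Z=(Z_f)_{f\in F}$ collect the root vectors, and fix $\delta>0$. Call a generation-$h$ node *atypical* if $\|Z_u-w\mathbf 1\|>\delta$.

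For a set $L$ of generation-$h$ nodes, run (4) without its error term, starting from $Z_u$ on $L$ and from $w\mathbf 1$ elsewhere in generation $h$. Let $\Phi^L$ collect the resulting root vectors. Call $L$ *$\eta$-sufficient* if no deviation has more than $\eta d^h$ atypical leaves outside $L$.

**Lemma 7.** *Given $k$ and $\delta,K>0$, there is $\eta\in(0,1)$ such that the following holds for every sufficiently large fixed $t_0$ and all large $n$. Under either law, with probability at least $1-e^{-KN}$, every $\eta$-sufficient $L$ satisfies $\|Z-\Phi^L\|\le2\delta$.*

*Proof:* Fix $L$, a root, and a lag $i$. Let $\Delta_u$ be the absolute difference between the two recursions at $u$. Bounding minima by averages in both gives $\Delta_u\le w+2U_ud^{\,i+j-l}$ in generation $j$.

Form a deviation $D$ by choosing, at each check, a child with the largest $\Delta_u$. By (4), $\Delta_u$ is at most $|\epsilon_{u,i}|$ plus the average of $\Delta$ over the children of $u$ in $D$. Iterate this inequality, stopping at the clean leaves of $D$ and at the sets $D_j$.

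Let $B$ be the set of clean atypical leaves outside $L$, so that $|B|\le\eta d^h$. All other clean leaves have $\Delta_u\le\delta$. By Lemma 5(c),
$$
\Delta_{\rm root}\le\delta+w\eta+o(1)+\frac{d^k}N\Big(d^{h+1}\ln q+\sum_{\substack{u\in D\text{ clean}\\ \operatorname{gen}u<h}}|\lambda_u|+2\sum_{u\in B\cup\bigcup_jD_j}U_u\Big).
$$

By Lemmas 5 and 6, applied to one generation at a time, the two sums have a combined coefficient vector with $\|\alpha\|_1\le C\xi N$ and $\|\alpha\|_2\le C\xi\sqrt N$. Here $\xi=\sqrt\eta+d^{-t_0/2}+o(1)$.

This vector depends only on $(D,B)$. There are at most $|F|(2q^2)^{d^h}\le e^N$ such pairs when $t_0$ is large. By (1) and a union bound, with probability at least $1-e^{-KN}$ we have $\Delta_{\rm root}\le\delta+Cd^k\xi\sqrt{K+1}$ in all cases. Take $\eta$ small and $t_0$ large. ∎

**Theorem 8.** *Under Assumptions 1–4, let $l\to\infty$ with $d^l=o(n)$. For each fixed $k$, the messages $Z=(X_f^{(l-i)}/d^{l-i})_{f\in F,\,0\le i\le k}$ on the finite graph satisfy the LDP with rate $\sum_{f\in F}I_k(z_f)$.*

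*Proof:* Under the DE law the roots are independent, and this LDP follows from Lemma 3. Let $\Pr$ and $\Pr'$ denote the two laws, in either order, and let $A^\delta$ be the closed $\delta$-neighborhood of $A$. It suffices to show that, for all $\delta,K>0$, all large $n$, and all Borel sets $A$,
$$
\Pr(Z\in A)\le e^{\delta N}\big({\Pr}'(Z\in A^{4\delta})+2e^{-KN}\big).\tag{7}
$$
Indeed, the rate has compact level sets, so letting $K\to\infty$ and $\delta\to0$ in (7) transfers both LDP bounds.

Take $\eta$ from Lemma 7. By Lemma 2, a clean leaf is atypical with probability at most $e^{-c_1d^{t_0}}$ for large $t_0$, where $c_1>0$ does not depend on $t_0$. Put $M=\lceil8K/(c_1\eta)\rceil$, and then take $t_0$ large.

Let $L(W)$ be the set of clean leaves of $W$. By Lemma 5(b), the vectors on $L(W)$ are independent and have the same joint distribution under both laws. For large $n$, every union of at most $M+1$ deviations has at most $\eta d^h/4$ leaves that are not clean.

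First we show that some $L(W)$ is sufficient with very high probability. Start with $W=\emptyset$. As long as some deviation has more than $\eta d^h/2$ atypical leaves outside $W$, add it to $W$. If this process stops before $M$ additions, then $L(W)$ is $\eta$-sufficient. Otherwise, a union of $M$ deviations has at least $M\eta d^h/4$ clean atypical leaves. For large $t_0$, this has probability at most
$$
\big(|F|q^{2d^h}\big)^M\,2^{Md^h}\,e^{-c_1M\eta N/4}\le e^{-KN}.
$$
Together with Lemma 7, this gives
$$
\Pr(Z\in A)\le2e^{-KN}+\sum_W\Pr(\Phi^{L(W)}\in A^{2\delta}),\tag{8}
$$
where $W$ ranges over unions of at most $M$ deviations.

Next, fix $W$ and condition on the vectors on $L(W)$. For any deviation $D$, consider its leaves that lie outside $W$ and are clean in $W\cup D$. By Lemma 5(b), their vectors are independent of each other and of the conditioning. At least $\eta d^h/2$ of them are atypical with probability at most $2^{d^h}e^{-c_1\eta N/2}$.

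Every other leaf of $D$ outside $L(W)$ fails to be clean in $W\cup D$, so there are at most $\eta d^h/4$ of these. A union bound over $D$ shows that $L(W)$ is $\eta$-sufficient with conditional probability at least $1/2$. Thus
$$
\Pr(\Phi^{L(W)}\in A^{2\delta})={\Pr}'(\Phi^{L(W)}\in A^{2\delta})\le2\,{\Pr}'(Z\in A^{4\delta})+2e^{-KN}.
$$
For large $t_0$ and $n$, the sum in (8) has at most $\frac12e^{\delta N}$ terms. This proves (7). ∎

*Remark 1.* A computation tree can fit inside the graph only while $(dq)^l\le n$. For $(3,6)$ codes this allows $\log_{10}n$ iterations, whereas Theorem 8 allows nearly $\log_2n$. An error law $e^{-\Theta(d^l)}$ cannot persist when $d^l/n\to\infty$: any bit that is not identically zero in the code has error probability at least $Q(\sqrt{nm_\lambda/2})=e^{-O(n)}$.

## V. Trapping Set Failure without Saturation

Let $\mathcal E$ be the set of the $ad_v$ edges $(v,c)$ with $v\in S$. Define a random walk on $\mathcal E$ as follows. At $(v,c)$, the walk stops if $c$ has degree one in $S$. Otherwise, let $v'$ be the other neighbor of $c$ in $S$. The walk moves to $(v',c')$, where $c'$ is uniform among the $d$ other checks of $v'$. Let $\mathbf P$ be the transition matrix and $T$ the number of moves made.

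The time $T$ is finite almost surely. Otherwise, some nonempty set of edges would be closed under the walk and contain no stopping edge. Since the column sums of $\mathbf P$ are at most one, each edge of this set would have $d$ predecessors in the set. As $d\ge2$, the set would contain every edge at each of its variables and at their neighbors. Connectivity would then force $b=0$.

A *decision statistic* has the form
$$
\Gamma^{(l)}=\sum_{e\in\mathcal E}\mu_eY_e^{(l)}+\sum_{v\in S}\gamma_v\lambda_v,
$$
with a fixed probability vector $\mu$ and fixed real $\gamma_v$. We start the walk from $\mu$. Two cases are of interest.

The first is the bit statistic $\Lambda_v^{(l)}/d_v$, for which $\mu$ is uniform on the edges of $v$.

The second is the error indicator of [6], [8]. The state of the linear model consists of the messages from $S$ to its degree-two checks. Its matrix is $\mathbf A=\mathbf V\mathbf C$, where $\mathbf C$ passes messages across these checks and $\mathbf V$ adds $d$ incoming messages at each variable. Let $y\ge0$ be a left eigenvector of $\mathbf A$ for its spectral radius $r$, normalized to sum to one. Up to a positive factor, the indicator is
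$$
\beta^{(l)}=\frac1d\sum_ey_eX_e^{(l+1)}.
$$
Here $\mu^{\mathsf T}=y^{\mathsf T}\mathbf V/d$ and $\mathbf P=\mathbf C\mathbf V/d$. Hence $\mu^{\mathsf T}\mathbf P=(r/d)\mu^{\mathsf T}$, and
$$
\Pr(T\ge j)=(r/d)^j,\qquad j=0,1,\dots\tag{9}
$$
We have $r\ge1$ because $S$ has a cycle, and $r<d$ because $T$ is finite.

We replace the linear model by a min-sum model. Given inputs $z=(z_{f,i})$, put $s^{k+1}=0\in\mathbb R^{\mathcal E}$. For $i=k,\dots,0$, let $s^i_{vc}$ be $\operatorname{ms}$ of the inputs $z_{f,i}$ entering $c$, together with $(\mathbf Ps^{i+1})_{vc}$ if $c$ has degree two. Define
$$
\Psi_k(z)=\mu^{\mathsf T}s^0,\qquad
\kappa_k(x)=\inf\Big\{\sum_{f\in F}I_k(z_f):\Psi_k(z)\le x\Big\}.
$$
The map $\Psi_k$ is continuous and positively homogeneous. Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $-d^{-l}\ln\Pr(\Gamma^{(l)}\le0)$ on the finite graphs.

**Theorem 9.** *Under Assumptions 1–4, let $l\to\infty$ with $d^l=o(n)$. If a decision statistic has $\Pr(T=0)>0$, then $\kappa=\lim_k\kappa_k(0)$ exists and*
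$$
\Pr(\Gamma^{(l)}\le0)=e^{-(\kappa+o(1))d^l}.
$$
*This covers the error indicator and every bit of $S$ adjacent to a degree-one check. The constant $\kappa$ does not depend on the graph outside $S$.*

*Proof:* Apply Theorem 8 with lags up to $k+1$. Outside an event of probability $e^{-\omega(N)}$, all normalized inputs have magnitude at most $2w$, and $|\lambda_v|\le N^{3/4}$ on $S$.

Every check of $S$ has an outside input, so (2) then gives $|Y_e^{(l-k-1)}|\le2wd^{l-k-1}$ on $\mathcal E$. From that iteration onward, the normalized check messages obey the min-sum model up to errors $o(1)$. A difference in the initial state propagates by at most $\mathbf P$ per iteration. Hence
$$
|\Gamma^{(l)}/d^l-\Psi_k(Z)|\le2w\Pr(T>k)+o(1).
$$
For any decision statistic, whenever $2w\Pr(T>k)<\varepsilon$, the LDP now gives
$$
\kappa_k(\varepsilon)\le\kappa_-\le\kappa_+\le\kappa_k(-2\varepsilon).\tag{10}
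$$
Taking $z=0$ shows that $\kappa_k(0)\le C_1|F|$.

It remains to close the gap in (10), uniformly in $k$. Since $\Pr(T=0)>0$, some edge $e$ at a degree-one check $c$ has $\mu_e>0$. The lag-zero inputs of $c$ affect $\Psi_k$ only through $s_e^0$.

One can lower any min-sum output by exactly $\eta$ while moving each input by at most $\eta$. If the output is nonpositive, increase all magnitudes by $\eta$, choosing signs at zeros to make the product negative. If it is positive, move an input of least magnitude by $\eta$ toward and possibly through zero, and increase the other magnitudes by $\eta$.

Let $\Psi_k(z)\le\varepsilon$, and put $\theta=24\varepsilon/(w\mu_e)$, where $\varepsilon$ is small enough that $\theta<1$. Apply this operation, with $\eta=\theta w/8$, to the lag-zero inputs of $c$ in $(1-\theta)z$. The result is $(1-\theta)z+\theta z'$, where each $z'_f$ has the form in Lemma 3(d). Its value under $\Psi_k$ is
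$$
(1-\theta)\Psi_k(z)-\mu_e\theta w/8\le-2\varepsilon.
$$
By convexity, $\kappa_k(-2\varepsilon)\le\kappa_k(\varepsilon)+\theta C_1|F|$. Thus $\kappa_-$, $\kappa_+$ and $\kappa_k(0)$ differ by $O(\varepsilon)$ for all large $k$. Let $\varepsilon\to0$. ∎

**Theorem 10.** *Under Assumptions 1–4, let $l\to\infty$ with $d^l=o(n)$. Every decision statistic satisfies the following bounds.*

*(a) If $j\ge0$ is an integer and $\Pr(T\ge j)>1/2$, then $\kappa_+\le4m_\lambda b\,d^{-j}$.*

*(b) If $j$ is real and $\mathbb E\min\{1,d^{(T-j)/2}\}<1/2$, then $\kappa_-\ge w^2d^{-j}/(2m_\lambda)$.*

*Proof:* For (a), give one input of each degree-one check the vector $z^*$ of Lemma 3(c), and give every other input the vector $w\mathbf 1$. The total rate is at most $4m_\lambda bd^{-j}$. The degree-two checks pass their internal inputs unchanged, so
$$
\Psi_k=\mathbb E[z^*_T;\,T\le k]\le w\Pr(T<j)-w\Pr(j\le T\le k).
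$$
This is negative and bounded away from zero for large $k$. Apply (10).

For (b), let $k\ge j$, and suppose that $z$ has total rate at most $w^2d^{-j}/(2m_\lambda)$. By Lemma 3(a) and (b),
$$
w-z_{f,i}\le x_i,\qquad\text{where }x_i=2w\min\{1,d^{(i-j)/2}\}.
$$
We claim that $w-s^i_e\le\mathbb E_ex_{i+T}$, where the walk starts at $e$. This holds for $i=k+1$, and we proceed downward using $\operatorname{ms}\ge\min$. At a degree-one check, $w-s^i_e\le x_i$. At a degree-two check, $w-s_e^i\le\max\{x_i,\mathbb E_ex_{i+T}\}$, and the second term is at least the first because $x_i$ is nondecreasing.

Thus $\Psi_k(z)\ge w-\mathbb Ex_T>0$, uniformly in $k$. Apply (10). ∎

**Corollary 11** (Half-life law). *Under Assumptions 1–4, let $l\to\infty$ with $d^l=o(n)$, and put $\tau=\ln2/\ln(d/r)$. Then $\Pr(\beta^{(l)}\le0)=e^{-(\kappa+o(1))d^l}$, where*
$$
\frac{w^2}{2e^{12}m_\lambda}\,d^{-\tau}\le\kappa\le4d\,m_\lambda\,b\,d^{-\tau}.
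$$

*Proof:* The limit exists by Theorem 9. By (9), the upper bound follows from Theorem 10(a) with $j=\lceil\tau\rceil-1$.

For the lower bound, let $G$ be an independent exponential variable with rate $\nu=(\ln d)/2$. The expectation in Theorem 10(b) equals $\Pr(T+G\ge j)$. By (9), $T$ is stochastically dominated by an exponential variable with rate $\alpha=(\ln2)/\tau$. Take $j=\tau+6/\nu$, so that $d^{-j}=e^{-12}d^{-\tau}$.

If $\alpha\le\nu/2$, then
$$
\Pr(T+G\ge j)\le\frac{e^{-\alpha j}}{1-\alpha/\nu}\le\tfrac12e^{-4\alpha/\nu}<\tfrac12.
$$
If $\alpha>\nu/2$, then $\mathbb E(T+G)<3/\nu$, and Markov's inequality gives the same conclusion. ∎

**Corollary 12.** *Under the same hypotheses, the probability that some bit of $S$ is wrong at iteration $l$ is $e^{-\Theta(d^l)}$, with constants depending on $S$. This probability, and hence the frame error rate at iteration $l$, is at least*
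$$
\exp\big(-(4d\,m_\lambda b+o(1))\,d^{\,l-ad_v/(2b)}\big).
$$

*Proof:* Since $T$ is finite, Theorem 10(b) applies to each bit for some $j$. A union bound over $S$ gives the upper bound.

Start the walk uniformly on $\mathcal E$. The column sums of $\mathbf P$ are at most one, so $\Pr(T=i)\le b/(ad_v)$ for every $i$. Thus $\Pr(T\ge j)>1/2$ for $j=\lceil ad_v/(2b)\rceil-1$. By averaging, the same holds for the walk of some bit. Apply Theorem 10(a). ∎

*Remark 2.* The linear model of [4]–[6], [8] is
$$
\mathbf x_0=\mathbf B\boldsymbol\lambda,\qquad\mathbf x_l=g_l\mathbf A\mathbf x_{l-1}+\mathbf B\boldsymbol\lambda+\mathbf B_{\rm ex}\boldsymbol\lambda_l^{\rm(ex)},
$$
with gains $0<g_l\le1$ that tend to one. Its extrinsic inputs are independent of the channel values $\boldsymbol\lambda$ on $S$ and have mean magnitude $O(d^l)$.

In $y^{\mathsf T}\mathbf x_l$, the nondegenerate Gaussian $y^{\mathsf T}\mathbf B\boldsymbol\lambda$ has coefficient at least $r^le^{-o(l)}$. The extrinsic contribution is at most $Cd^l$ with probability at least $1/2$. So the model predicts a failure probability of at least
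$$
\exp\big(-(d/r)^{2l}e^{o(l)}\big),
$$
whatever variance is assigned to the extrinsic LLRs. When $r>\sqrt d$, this exponent is $o(d^l)$, contrary to Corollary 11.

The reason is that the linear model lets a wrong message pass through a check at any magnitude. In the SPA, the outside inputs cap that magnitude at about $wd^l$. The normalized state therefore starts no lower than about $-w$. It turns positive once half of its weight has been replaced by inputs equal to $w$, which takes $\tau$ iterations.

**Example 1.** The $(12,4)$ and $(14,4)$ TSs of the Margulis code have $r\approx1.696$ and $r\approx1.761$ [8]. Plant either one in a long random $(3,6)$ code. The linear model lets the failure exponent grow by a factor of at most about $1.39$ or $1.29$ per iteration, respectively. By Corollary 11, the true factor is $2$ in both cases. The half-lives are about $4.2$ and $5.4$ iterations.

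## VI. Conclusion

For an isolated elementary TS in a regular code satisfying Assumption 4, DE determines the failure exponent of the error indicator under non-saturating decoding for as long as $d^l=o(n)$. This confirms Sun's qualitative conclusion on graphs with cycles and, for these codes, answers the question raised in [8]. The prediction requires the joint large deviations of DE and a model that retains the magnitude cap at the check nodes. The spectral radius then appears as a delay, $\ln2/\ln(d/r)$.

For a bit with no adjacent degree-one check, we have bounded the exponent on both sides but have not proved that its limit exists. Our assumptions also exclude codes such as the Margulis code, in which dense TSs occur throughout the graph. Extending the law to such codes remains open.
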